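# Generative Modeling from Arbitrary Black-box Corruptions via Self-Consistent Interpolants with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are seen only through a noisy channel, a generative model can be trained by repeatedly restoring the observations and corrupting the restorations with a simulator. Modi, Han, Vanden-Eijnden and Bruna proved that their self-consistent stochastic interpolant (SCSI), which works this way, contracts in KL divergence. Their theorem requires a stochastic sampler and a Lipschitz constant below $4/\chi$, where $\chi$ is the condition number of the channel. It takes order $\chi$ trainings to halve the error, and turns a learning error $\delta$ into a final error of order $\chi^2\delta^2$. We add a feedback loop, driven by a bounded scalar regression, that uses the same black-box access. The new scheme (i) contracts with no Lipschitz condition, for every interpolant and for both SDE and ODE samplers, (ii) has final error $O(\Lambda^2\chi\delta^2)$, and (iii) halves the error every $O(\Lambda\sqrt\chi)$ trainings. Here $\Lambda$ is polylogarithmic in $\chi$, in $1/\delta$, and in the size of the likelihood ratios within the model class. We also show that the original scheme does attain $\chi^2\delta^2$, and that the linear dependence on $\chi$ in (ii) is optimal.

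## 1 Introduction

Flows and diffusions are normally trained on samples of the law they should reproduce. In imaging and in the physical sciences such samples may not exist. A signal $x\sim\pi$ is seen only as $y=\mathcal F(x)$, where the random map $\mathcal F$ can be simulated but has no tractable likelihood. Write $\mathcal K\rho$ for the law of $\mathcal F(x)$ when $x\sim\rho$. The task is to solve $\mathcal K\pi=\mu$ given samples of $\mu$.

The SCSI of Modi, Han, Vanden-Eijnden and Bruna [1] trains a transport from $\mathcal K\pi^{(k)}$ to the current estimate $\pi^{(k)}$, and applies it to $\mu$ to obtain $\pi^{(k+1)}$. Their main theorem [1, §4.2] concerns samplers with diffusion coefficient $\epsilon>0$. If the forward drift depends on the prior with Lipschitz constant $L_\epsilon<4/\chi$, and all fields are learned to accuracy $\delta$, then

$$
\mathrm{KL}(\pi\|\pi^{(k)})\le 2\eta^k\,\mathrm{KL}(\pi\|\pi^{(0)})+O(\epsilon^{-3})\frac{\delta^2}{(1-\sqrt\eta)^2},\qquad \eta=1+\frac{L_\epsilon}4-\frac1\chi. \tag{1}
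$$

This guarantee is weakest for ill-conditioned channels. The Lipschitz condition tightens as $\chi$ grows, and is verified in [1] only for channels that are themselves diffusions. The ODE sampler, used in most experiments of [1], is excluded. Finally, $1-\sqrt\eta\le1/\chi$, so the last term is at least of order $\chi^2\delta^2$.

We address these limitations by correcting the prior before each SCSI step. The correction accumulates the discrepancy between simulated and real observations and feeds it back through bounded weights.

| | Theorem of [1] | Theorem 2 below |
|---|---|---|
| Lipschitz condition | $L_\epsilon\chi<4$ | none |
| Sampler | $\epsilon>0$ | $\epsilon\ge0$ |
| Error floor | order $\chi^2\delta^2$ or more | $O(\Lambda^2\chi\delta^2)$ |
| Trainings per halving | order $\chi$ or more | $O(\Lambda\sqrt\chi)$ |

There are two costs. Each training comes with a scalar regression, whose error also counts in $\delta$. The factor $\Lambda$ involves a tail bound on log-likelihood ratios, which is finite for the compact model classes considered in [1]. The last two rows are gains when $\Lambda^2\ll\chi$, and Section 5 shows that they require a change of algorithm.

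**Additional related works.** The closest guarantees concern expectation-maximization (EM) with learned posterior samplers [2, 3, 4]. Exact EM has a $1/k$ rate in observation space [5], and DiffEM [3] proves linear convergence under a constant analogous to $\chi$. These results need no Lipschitz condition, but they require posterior sampling, and Proposition 4(a) shows that EM also has the floor $\chi^2\delta^2$. Reweighting simulations by learned likelihood ratios is the principle of OmniFold [6].

For finite problems with exact matrix-vector products, acceleration has been studied for $\ell_1$ residuals [7] and entropic objectives [8], and the oracle complexity of positive linear programs is studied in [9]. General theory does not supply what we need. Smoothness relative to entropy does not by itself permit acceleration [10], and fast gradient methods accumulate oracle errors [11]. Our main point is a loop in which errors do not accumulate, although every iterate is relearned and large likelihood ratios are never observed.

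Several ingredients are borrowed. The update is an extrapolated primal-dual step [12], and mixing in the initial law is the fixed-share device [13]. Steep penalties and truncated multiplicative steps come from positive linear programming [14, 15]. The regression is least-squares importance fitting [16].

## 2 Preliminaries

### 2.1 Stochastic Interpolants

For a prior $\rho$, consider the interpolant [17]

$$
I_t=\alpha_tx+\beta_t\mathcal F(x)+\gamma_t\xi,\qquad x\sim\rho,\quad\xi\sim\mathcal N(0,\mathrm I), \tag{2}
$$

with $I_0=x$ and $I_1=\mathcal F(x)$. Let $b$ be its velocity, $s$ its score, and $v=b-\epsilon s$. Solving $dX_t=v(t,X_t)\,dt+\sqrt{2\epsilon}\,dW^B_t$ backward from $t=1$ transports $\mathcal K\rho$ to $\rho$. The case $\epsilon=0$ is the probability flow ODE.

A learned drift $\hat v$ defines a possibly random map $\hat\Phi$. An *SCSI step from $\rho$* learns $\hat v$ and returns $\hat\Phi_\#\mu$. We measure drift errors by

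$$
\|v\|_q^2=\int\!\!\int_0^1\mathbb E\big[|v(t,I_t)|^2\,\big|\,x\big]\,dt\,q(dx).
$$

Taking $q=\rho$ gives the training norm. Taking $q=\pi$ gives the oracle norm used in (1).

**Notation.** A finite measure $q$ has mass $|q|$. We set

$$
\mathrm{KL}(p\|q)=\int\log\frac{dp}{dq}\,dp-|p|+|q|,\qquad H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2 .
$$

Both are jointly convex and decrease under Markov kernels. Moreover $H$ is a metric, $H^2\le\mathrm{KL}$, and $H^2(p,p+q)\le|q|$. Unsubscripted norms and inner products are those of $L^2(\mu)$. The letter $C$ denotes absolute constants.

### 2.2 Problem Setup

Let $\mu=\mathcal K\pi$. As in [1], SCSI steps use a fixed class of drifts, and $\mathcal S$ is the set of laws $\hat\Phi_\#\mu$ that this class produces. The condition number is

$$
\chi=\sup_{\rho\in\mathcal S\setminus\{\pi\}}\frac{\mathrm{KL}(\pi\|\rho)}{\mathrm{KL}(\mu\|\mathcal K\rho)}\ \ge1 .
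$$

We write $\mathcal K^*w(x)=\mathbb E[w(\mathcal F(x))]$. We treat $\mathcal K^*w$, and the masses of reweighted measures, as exact. Both are averages of known bounded functions over simulations, so they involve no learning.

## 3 Self-Consistent Interpolants with Feedback

### 3.1 Measuring Self-Consistency

Fix a level $R$. For a finite measure $q$, decompose

$$
\mathcal Kq=r_q\,\mu+o_q,\qquad r_q=\min\{d\mathcal Kq/d\mu,\ R\},\qquad o_q=(\mathcal Kq-R\mu)_+ .
$$

The *overflow* $o_q$ includes any part of $\mathcal Kq$ that is singular to $\mu$. To *fit $u$ to $q$* means to minimize

$$
\int u^2\,d\mu-2\int u\,d\mathcal Kq \tag{3}
$$

over functions with values in $[0,R]$. This needs only real and simulated observations. Completing the square shows that the excess of (3) over its infimum is

$$
\mathcal E_q(u)=\|u-r_q\|^2+2\int(R-u)\,do_q . \tag{4}
$$

### 3.2 Iterative Scheme

Fix an accuracy $\delta\in(0,1)$ and an integer $B\ge1$, specified in Assumption 1. Call an integer $m\ge4$ and an even integer $N$ *admissible* if

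$$
R\le N\le\delta\,2^{m/2},\qquad\text{where }\ \Lambda=m(B+2m),\quad R=350\Lambda .
$$

> **Algorithm 1 (one outer iteration).** Set $\rho_0=\pi^{(k)}$ and $V_0=0$, and fit $u_0$ to $\rho_0$. For $n=1,\dots,N$:
>
> 1. *Feedback.* Set $P_n=2n\min\{1,\,2u_{n-1}/R\}^m$ and $w_n=V_{n-1}+1-u_{n-1}-P_n$.
> 2. *Reweight.* Set $q_n=\exp\big(\tfrac1m\min\{\mathcal K^*w_n/(3R),\,1\}\big)\,\rho_{n-1}$.
> 3. *Retrain.* Learn a model $\hat q_n$ of $q_n$ with the same mass, and set $\rho_n=\hat q_n+\delta^2\rho_0$.
> 4. *Measure.* Fit $u_n$ to $\rho_n$, and set $V_n=V_{n-1}+1-u_n$.
>
> Normalize $\sum_{n>N/2}\rho_n$ to a probability measure $\bar\rho$. An SCSI step from $\bar\rho$ gives $\pi^{(k+1)}=\hat\Phi_\#\mu$.

The weights in step 2 never exceed $e^{1/m}\le4/3$. The loop supplies the contraction. The closing SCSI step produces the restoration map and returns the iterate to $\mathcal S$.

The residual $1-u_n$ is positive where simulated observations are too rare. Its running sum $V_n$ keeps growing until a persistent bias is cancelled. This creates two difficulties: $V_n$ can be of order $N$ while weights must stay bounded, and the regression cannot see ratios above $R$. The cap in step 2 handles the first, and the penalty $P_n$ handles the second. The central step of the analysis shows that the progress lost to the cap is repaid by the penalty.

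## 4 Theoretical Analysis

We state the assumptions, show how to verify them, and then give the main result. Proofs are in Appendix A.

**Tails of the model class.** For probability measures $p\ll q$, let $\mathsf T_B(p\|q)=\int(\log\frac{dp}{dq}-B)_+\,dp$.

**Assumption 1.** Every $\rho\in\mathcal S$ satisfies $\pi\ll\rho$ and $\mathsf T_B(\pi\|\rho)\le\delta^2$.

Thus likelihood ratios may be as large as $e^B$, and larger on a small set.

**Learning errors.** Write $\pi_A=\pi(\cdot\mid A)$ and $\bar\mu=\mathcal K\bar\rho$.

**Assumption 2.** In every outer iteration:

- **(A1)** $\mathcal E_{\rho_n}(u_n)\le\delta^2$ for $0\le n\le N$.
- **(A2)** For $1\le n\le N$, we have $H(\hat q_n,q_n)\le\delta$ and, whenever $\pi(A)>0$,
$$
\mathrm{KL}\big(\pi_A\,\|\,\hat q_n/|q_n|\big)^{1/2}\le\mathrm{KL}\big(\pi_A\,\|\,q_n/|q_n|\big)^{1/2}+\delta/\sqrt{\pi(A)} .
$$
- **(A3)** $H(\mathcal K\hat\Phi_\#\bar\mu,\ \bar\mu)\le\delta+2H(\mu,\bar\mu)$.

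The errors may otherwise be adversarial. The next result derives these conditions from ordinary regression errors. In it we assume, as [1] does, that the differential equations are well posed and that Girsanov's theorem applies.

**Proposition 1 (Verifying the assumptions).**

(a) *If $\int(d\pi/d\rho)^a\,d\pi\le e^{B_0}$ on $\mathcal S$ for some $a\in(0,1]$, Assumption 1 holds with $B=\lceil a^{-1}(B_0+\log\frac1{a\delta^2})\rceil$. If $\epsilon>0$ and the class of drifts is compact for $\|\cdot\|_\pi$, it holds with some finite $B$.*

(b) *Minimize (3) over a finite class $\mathcal U$, with $\mu$ replaced by the empirical law of $n_{\rm obs}$ independent observations. With probability $1-\alpha$, simultaneously for all $q$, the minimizer satisfies*
$$
\mathcal E_q(u)\le3\min_{\mathcal U}\mathcal E_q+CR^2\log(|\mathcal U|/\alpha)/n_{\rm obs}.
$$

(c) *Retrain with the interpolant $I_t=(1-t)x+\sqrt{2\epsilon't(1-t)}\,\xi$ and diffusion coefficient $\epsilon'>0$. Then (A2) holds if the drift error is at most $2\sqrt{\epsilon'}\delta$ in both $\|\cdot\|_{q_n}$ and $\|\cdot\|_\pi$.*

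(d) *For $\epsilon>0$, (A3) holds if $\|v-\hat v\|_{\bar\rho}\le2\sqrt\epsilon\,\delta$. For $\epsilon=0$, it holds for every channel if $\hat v=v$. It also holds for $\epsilon=0$ if $\mathcal F(x)\sim\mathcal N(G(x),\sigma^2\mathrm I)$, $G$ is $a$-Lipschitz, $\hat v$ is $c$-Lipschitz in space, and $\|v-\hat v\|_{\bar\rho}\le\sigma\delta e^{-c}/a$.*

**KL contraction.** Our main result holds for any channel, any interpolant (2), and any $\epsilon\ge0$.

**Theorem 2 (Stable contraction in KL).** *There is an absolute constant $C_0$ with the following property. Let $\pi^{(0)}\in\mathcal S$, let $(m,N)$ be admissible, and let Assumptions 1 and 2 hold. Then*

$$
\mathrm{KL}(\mu\|\mathcal K\pi^{(k+1)})\le C_0\Lambda^2\left(\frac{\mathrm{KL}(\pi\|\pi^{(k)})}{N^2}+\delta^2\right). \tag{5}
$$

*If moreover $\chi<\infty$ and $N^2\ge2C_0\Lambda^2\chi$, then*

$$
\boxed{\ \mathrm{KL}(\pi\|\pi^{(k)})\le2^{-k}\,\mathrm{KL}(\pi\|\pi^{(0)})+2C_0\Lambda^2\chi\,\delta^2 .\ } \tag{6}
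$$

*Such a pair exists with $m=O(\log(2B\chi/\delta))$ and $N=O(\Lambda\sqrt\chi)$.*

The theorem rests on the following estimate for the loop. Its second term grows only logarithmically with $N$, although each of the $N$ rounds commits a new error.

**Proposition 3 (Errors do not accumulate).** *Let $(m,N)$ be admissible and $\mathsf T_B(\pi\|\rho_0)\le\delta^2$, and let (A1) and (A2) hold. With $D=\mathrm{KL}(\pi\|\rho_0)$,*

$$
H^2(\mu,\bar\mu)\le Cm\Lambda\,(D/N^2+\delta^2),\qquad \max_n|\rho_n|\le C(1+D+N^2\delta^2).
$$

**Remark (What the class must represent).** Only the closing step is tied to $\mathcal S$, so the models inside the loop can be enlarged without changing $\chi$. If a map $\Phi$ in the class has $H(\Phi_\#\mu,\pi)\le\delta$, the triangle inequality shows that it satisfies (A3) for every $\bar\rho$. Hence (A3) is feasible as soon as the class approximates $\pi$. By contrast, (1) asks the class to approximate the fields of every i. e. iterate.

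**Remark (Out-of-distribution errors).** Only (A2) uses the oracle norm of [1]. One may skip retraining and take $\hat q_n=q_n$. Then Proposition 1 requires errors only under training laws, and one interpolant is trained per halving. The price is that importance weights multiply along the loop.

**Remark (Infinite condition number).** Bound (5) does not involve $\chi$. Assumption 1 gives $\mathrm{KL}(\pi\|\pi^{(0)})\le B+1$. So one outer iteration with $N\ge\sqrt{B+1}/\delta$ matches the observations to within $2C_0\Lambda^2\delta^2$ in KL, for every channel.

## 5 Case Studies: Sharpness of the Bounds

We use three small models to compare (1) and (6).

**Proposition 4.**

(a) *(AWGN with a Gaussian prior.) Let $\mathcal F(x)\sim\mathcal N(x,1)$, $\pi=\mathcal N(0,\sigma^2)$ and $\mathcal S=\{\mathcal N(a,\sigma^2):a\in\mathbb R\}$, so that $\chi=1+\sigma^{-2}$. Run the original SCSI with the Brownian interpolant and $\epsilon=\frac12$. This is EM, and $L_\epsilon=0$. Without errors, the KL error is multiplied by $(1-1/\chi)^2$ at each step. For a suitable drift error of norm $\delta$, it converges to $\chi(\chi-1)\delta^2/2$.*

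(b) *(Binary channel.) Let $0<\sigma\le1$, and on $\{\pm1\}$ let $\mathcal F$ flip its input with probability $(1-\sigma)/2$. Let $\mathcal S$ be the laws with mean in $[-\frac12,\frac12]$, so that $\chi\asymp\sigma^{-2}$. Consider a deterministic estimator that sees $\mu$ only through fits of excess risk at most $\delta^2$, to measures of mass at most $M\le R/4$. If $\delta\le M\sigma$, then for some $\pi\in\mathcal S$ and some such fits its KL error is at least $\chi\delta^2/(24M^2)$.*

(c) *(Erasure channel.) Let $\mathcal F(x)=x$ with probability $1/\chi$, and $\mathcal F(x)=0$ otherwise. On laws with no atom at $0$, its condition number is $\chi$. For every interpolant and every $\epsilon\ge0$, exact steps of the original SCSI satisfy*
$$
H(\pi,\pi^{(k+1)})\ge(1-\chi^{-1/2})\,H(\pi,\pi^{(k)}).
$$

By (a), the orders $\chi$ and $\chi^2\delta^2$ in (1) belong to the original scheme and not just to its analysis.

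By (b), the floor in (6) is optimal up to $O(\Lambda^2)$. In that example Algorithm 1 uses masses $M=O(1)$ when $N\delta\le1$. Its closing step need not reveal more about $\mu$, since a map that ignores its input and samples $\bar\rho$ has zero error.

By (c), no choice of interpolant or sampler can guarantee a halving in fewer than order $\sqrt\chi$ SCSI steps. The ODE achieves this order for Gaussian priors under Gaussian noise [1, §5]. Feedback achieves it, up to $\Lambda$, for every channel.

## 6 Conclusion

A feedback loop removes the Lipschitz condition from the contraction theorem of [1] and extends it to the ODE sampler. Up to powers of $\Lambda$, it also takes the square root of both the error amplification and the number of trainings. The results concern the modified scheme, and we have not tested it numerically. The best dependence on $B$, which can grow with the dimension, remains open.

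## References

[1] C. Modi, J. Han, E. Vanden-Eijnden, J. Bruna. Generative modeling from black-box corruptions via self-consistent stochastic interpolants. ICLR 2026. arXiv:2512.10857.

[2] F. Rozet, G. Andry, F. Lanusse, G. Louppe. Learning diffusion priors from observations by expectation maximization. arXiv:2405.13712.

[3] D. Hosseintabar, F. Chen, G. Daras, A. Torralba, C. Daskalakis. DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691.

[4] H. Lu, Y. Yu, D. Lo. SFBD-OMNI: Bridge models for lossy measurement restoration with limited clean samples. arXiv:2512.17051.

[5] P.-C. Aubin-Frankowski, A. Korba, F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. NeurIPS 2022.

[6] A. Andreassen, P. Komiske, E. Metodiev, B. Nachman, J. Thaler. OmniFold: A method to simultaneously unfold all observables. arXiv:1911.09107.

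[7] J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.

[8] F. Hanzely, P. Richtárik, L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. arXiv:1808.03045.

[9] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[10] J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[11] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[12] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program., 2016.

[13] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[14] N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.

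[15] Z. Allen-Zhu, L. Orecchia. Using optimization to break the epsilon barrier. SODA 2015.

[16] T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. JMLR, 2009.

[17] M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.

[18] L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. Bernoulli, 1998.

[19] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

## A Proofs

### A.1 Proof of Proposition 3

We show that an energy combining the KL error and the accumulated residual cannot grow much. Put

$$
\Gamma=B+2m,\qquad J=4\Lambda=4m\Gamma,\qquad\kappa=6mR,\qquad E_n=\kappa\,\mathrm{KL}(\pi\|\rho_n)+\|V_n\|^2 .
$$

Then $R\ge70(J+1)$, $\kappa\ge4R$, and $\kappa=2100\,m\Lambda$. Each $E_n$ is finite, since $\rho_n\ge\delta^2\rho_0$ and $V_n$ is bounded. Let $\ell_n=\mathcal K^*w_n$, and let $e_n=(\ell_n-3R)_+$ be the part removed by the cap. Write $r_n,o_n$ for the ratio and overflow of $\rho_n$, and $r'_n,o'_n$ for those of $q_n$.

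Since clipping is $1$-Lipschitz, any finite measures $p,q$ satisfy

$$
\|r_p-r_q\|\le2\sqrt R\,\|\sqrt{r_p}-\sqrt{r_q}\|\le2\sqrt R\,H(p,q). \tag{7}
$$

By (A2), $H(\rho_n,q_n)\le2\delta$. Using (A1) and $q_n\le e^{1/m}\rho_{n-1}$, we obtain

$$
\|u_n-r_n\|\le\delta,\qquad\|u_n-r'_n\|\le5\sqrt R\,\delta,\qquad r'_n\le e^{1/m}r_{n-1}. \tag{8}
$$

**Step 1: Overflow and mass.** Let $F=\{u_{n-1}<R/2\}$. Since $V_{n-1}\le n-1$, we have $w_n\le n$ everywhere and $w_n\le-n$ outside $F$. By (4) and (A1),

$$
o_{n-1}(F)\le\delta^2/R,\qquad\mu\big(F\cap\{r_{n-1}>3R/4\}\big)\le16\delta^2/R^2 .
$$

From $\mathcal Kq_n\le\frac43\mathcal K\rho_{n-1}$ we get $o'_n\le\frac43o_{n-1}+\frac R3\mathbf 1\{r_{n-1}>3R/4\}\mu$. Hence $o'_n(F)\le7\delta^2/R$, and

$$
2\int w_n\,do'_n\le4n\,o'_n(F)-2n|o'_n|\le N\delta^2-2n|o'_n|. \tag{9}
$$

Also $\ell_n\le n(2\mathcal K^*\mathbf 1_F-1)$. Markov's inequality gives $\rho_{n-1}(\ell_n>0)\le2\mathcal K\rho_{n-1}(F)\le2(R+1)$. The weight exceeds $1$ only on this set, so

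$$
|\rho_n|\le|\rho_{n-1}|+\tfrac23(R+1)+\delta^2\le|\rho_{n-1}|+R .
$$

Therefore

$$
|q_n|\le|\rho_n|\le2N^2. \tag{10}
$$

**Step 2: One round.** Since $\log(dq_n/d\rho_{n-1})=2(\ell_n-e_n)/\kappa$, the definition of KL gives

$$
\begin{aligned}
\kappa\big[\mathrm{KL}(\pi\|q_n)-\mathrm{KL}(\pi\|\rho_{n-1})+\mathrm{KL}(q_n\|\rho_{n-1})\big]
&=2\int(\ell_n-e_n)\,d(q_n-\pi)\\
&\le2\langle w_n,r'_n-1\rangle+2\int w_n\,do'_n+2\int e_n\,d\pi .
\end{aligned}
$$

Set $U=V_{n-1}+r_{n-1}-u_{n-1}$ and $U'=U+1-r'_n$. Then $w_n+P_n=U+1-r_{n-1}$, and expanding squares gives

$$
2\langle w_n+P_n,r'_n-1\rangle=\|U\|^2-\|U'\|^2+\|r'_n-r_{n-1}\|^2-\|1-r_{n-1}\|^2 .
$$

By (7), $\|r'_n-r_{n-1}\|^2\le\kappa\,\mathrm{KL}(q_n\|\rho_{n-1})$. Define

$$
a_n=\int e_n\,d\pi+\int P_n\,d\mu-\langle P_n,r'_n\rangle,\qquad Y=\kappa\,\mathrm{KL}(\pi\|q_n)+\|U'\|^2 .
$$

Combining these relations with (9) and $\|U-V_{n-1}\|\le\delta$,

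$$
Y\le\big(\sqrt{E_{n-1}}+\delta\big)^2+2a_n+N\delta^2-2n|o'_n| .
$$

Next we account for retraining. For any $q\neq0$,

$$
\mathrm{KL}(\pi\|q)=\mathrm{KL}\big(\pi\,\|\,q/|q|\big)+\big(|q|-1-\log|q|\big), \tag{11}
$$

and the last term is nonnegative. So (A2), with $A$ the whole space, gives $\mathrm{KL}(\pi\|\hat q_n)^{1/2}\le\mathrm{KL}(\pi\|q_n)^{1/2}+\delta$. Adding $\delta^2\rho_0$ raises the divergence by at most $\delta^2$. By (8), $\|V_n-U'\|\le6\sqrt R\,\delta$.

Thus $\sqrt{E_n}\le\sqrt Y+\theta$ with $\theta=5\sqrt\kappa\,\delta$, which implies $E_n-2\theta\sqrt{E_n}\le Y$. With $E_*=\max_{n\le N}E_n$, we conclude that

$$
E_n+2n|o'_n|\le E_{n-1}+2a_n+N\delta^2+4\theta\sqrt{E_*}+\theta^2. \tag{12}
$$

It remains to bound the partial sums of $a_n$.

**Step 3: The penalty dissipates energy.** We claim that, for $1\le n<N$,

$$
(J+1)\int P_{n+1}\,d\mu\le\langle P_n,r'_n\rangle+CN\kappa\delta^2. \tag{13}
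$$

Let $\Omega=\{|u_{n-1}-r_{n-1}|+|u_n-r'_n|\le R/(8m)\}$. By (8) and Chebyshev's inequality, $\mu(\Omega^c)\le Cm^2\delta^2/R$.

On $\Omega\cap\{u_n\ge R/4\}$ we have $R/(8m)\le u_n/(2m)$. Therefore, on this set,

$$
r'_n\ge\Big(1-\frac1{2m}\Big)u_n\ge\frac R5,\qquad u_{n-1}\ge e^{-1/m}u_n-\frac{u_n}{2m}\ge\Big(1-\frac3{2m}\Big)u_n .
$$

For $m\ge4$ we have $(1-\frac3{2m})^m\ge(5/8)^4>1/7$. Since also $n/(n+1)\ge1/2$, it follows that $P_n\ge P_{n+1}/14$ there. Hence, on this set,

$$
P_nr'_n\ge\tfrac R{70}P_{n+1}\ge(J+1)P_{n+1}.
$$

On $\{u_n<R/4\}$ we have $P_{n+1}\le2N2^{-m}\le2N\delta^2$. On $\Omega^c$ we have $P_{n+1}\le2N$. These two sets contribute at most $CN(R+m^2)\delta^2$ to the left side of (13), which proves the claim.

For the first round, note that $u_0\ge R/4$ forces $r_0\ge4$ or $|u_0-r_0|\ge1$. As $\mu(r_0\ge4)\le\|\sqrt{r_0}-1\|^2\le D$, we get

$$
\int P_1\,d\mu\le2D+4\delta^2. \tag{14}
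$$

**Step 4: Sustained growth is rare.** For $J<n\le N$, let

$$
A_n=\{x:\ \ell_j(x)>3R/2\ \text{ for all }n-J\le j\le n-1\}.
$$

We claim that

$$
\pi(A_n)\le(1+100m^2\Gamma)\,\delta^2\le\kappa\delta^2. \tag{15}
$$

Let $A=A_n\cap\{d\pi/d\rho_0\le e^{B+1}\}$. The tail bound gives $\pi(A_n\setminus A)\le\delta^2$. Suppose, for a contradiction, that $\pi(A)>100m^2\Gamma\delta^2$. Define

$$
g(q)=\int\log\frac{d\pi_A}{dq}\,d\pi_A+\log(2N^2).
$$

By (10), $g(q)\ge\mathrm{KL}(\pi_A\|q/|q|)\ge0$ whenever $q$ is one of the $\rho_j$ or $q_j$. Since $\rho_j\ge\delta^2\rho_0$ and $\pi(A)\ge\delta^2$, admissibility gives

$$
g(\rho_j)\le B+\log(2eN^2/\delta^4)\le\Gamma\qquad(0\le j\le N).
$$

Let $n-J\le j\le n-1$. The weight defining $q_j$ is at least $e^{1/(2m)}$ on $A$, so $g(q_j)\le g(\rho_{j-1})-\frac1{2m}\le\Gamma$. Then (A2) gives

$$
g(\rho_j)\le g(\hat q_j)\le g(q_j)+2\delta\sqrt{\frac\Gamma{\pi(A)}}+\frac{\delta^2}{\pi(A)}<g(\rho_{j-1})-\frac1{4m}.
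$$

After $J=4m\Gamma$ rounds, $g$ is negative. This contradiction proves (15).

**Step 5: The penalty repays the cap.** For $n\le J$ we have $\ell_n\le J$, so $e_n=0$. Now let $n>J$ and $x\notin A_n$. Choose $j\in[n-J,n-1]$ with $\ell_j(x)\le3R/2$. The function $V$ increases by at most $1$ per round, so

$$
w_n\le V_{j-1}+1+J\le w_j+P_j+R+J .
$$

Applying $\mathcal K^*$ and using $J\le R/2$ gives $\ell_n(x)\le3R+\mathcal K^*P_j(x)$. On $A_n$ we simply use $\ell_n\le N$. Hence

$$
e_n\le N\mathbf 1_{A_n}+\sum_{j=n-J}^{n-1}\mathcal K^*P_j .
$$

Integrate against $\pi$, using $\int\mathcal K^*P_j\,d\pi=\int P_j\,d\mu$. By (13), (14) and (15), every $n\le N$ satisfies

$$
\sum_{j\le n}a_j\le N^2\kappa\delta^2+(J+1)\sum_{j\le n}\int P_j\,d\mu-\sum_{j\le n}\langle P_j,r'_j\rangle\le C\kappa(D+N^2\delta^2).
$$

**Step 6: Averaging.** Put $Q^2=\kappa(D+N^2\delta^2)$. Summing (12) from $E_0=\kappa D$ gives

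$$
E_n+2\sum_{j\le n}j|o'_j|\le CQ^2+20Q\sqrt{E_*}.
$$

Maximizing over $n$ shows that $E_*\le CQ^2$, and then $\sum_jj|o'_j|\le CQ^2$. By (11), $|\rho_n|\le2+2\,\mathrm{KL}(\pi\|\rho_n)$, which gives the mass bound.

Let $S,S',\bar r,\bar o$ be the averages of $\rho_n,q_n,r'_n,o'_n$ over $N/2<n\le N$. Then $\mathcal KS'=\bar r\mu+\bar o$, and $H(S,S')\le2\delta$ by convexity. Moreover,

$$
\|1-\bar r\|\le\frac2N\|V_N-V_{N/2}\|+5\sqrt R\,\delta\le\frac{CQ}N,\qquad|\bar o|\le\frac4{N^2}\sum_jj|o'_j|\le\frac{CQ^2}{N^2}.
$$

It follows that $H(\mu,\mathcal KS)\le\|1-\bar r\|+|\bar o|^{1/2}+2\delta\le CQ/N$. Finally, $H(\mathcal KS,\bar\mu)=\big|\sqrt{|S|}-1\big|\le H(\mu,\mathcal KS)$, so normalization at most doubles the distance. ∎

### A.2 Proof of Theorem 2

We need a truncated form of a classical comparison between KL and Hellinger [18].

**Lemma 5.** *For probability measures $p\ll q$ and $B\ge1$, $\ \mathrm{KL}(p\|q)\le(B+2)H^2(p,q)+\mathsf T_B(p\|q)$.*

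*Proof.* We first check that

$$
x\log x-x+1\le\big(2+(\log x)_+\big)(\sqrt x-1)^2 .
$$

Put $x=s^2$ and consider the right side minus the left, which vanishes at $s=1$. For $s\le1$ its derivative is $4(s-1-s\log s)\le0$. For $s\ge1$ its derivative vanishes at $1$, and its second derivative is $6-4/s-2/s^2\ge0$. This proves the inequality.

Consequently,

$$
x\log x-x+1-x(\log x-B)_+\le(B+2)(\sqrt x-1)^2
$$

for $x\le e^B$. For $x\ge e^B$ the left side equals $(B-1)x+1$. Its ratio to $(\sqrt x-1)^2$ is decreasing, so the bound persists. Take $x=dp/dq$ and integrate against $q$. ∎

Both $\hat\Phi_\#$ and $\mathcal K$ are Markov kernels, whatever the interpolant and the value of $\epsilon$. The triangle inequality and (A3) therefore give

$$
H(\mu,\mathcal K\pi^{(k+1)})\le H(\mu,\bar\mu)+H(\bar\mu,\mathcal K\hat\Phi_\#\bar\mu)+H(\mathcal K\hat\Phi_\#\bar\mu,\mathcal K\hat\Phi_\#\mu)\le4H(\mu,\bar\mu)+\delta .
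$$

The function $x(\log x-B)_+$ is convex, so $\mathsf T_B$ obeys the data-processing inequality. Since $\pi^{(k+1)}\in\mathcal S$, this gives $\mathsf T_B(\mu\|\mathcal K\pi^{(k+1)})\le\delta^2$. Lemma 5, Proposition 3 and the bound $Bm\le\Lambda$ now prove (5).

If $N^2\ge2C_0\Lambda^2\chi$, multiplying (5) by $\chi$ yields

$$
\mathrm{KL}(\pi\|\pi^{(k+1)})\le\tfrac12\mathrm{KL}(\pi\|\pi^{(k)})+C_0\Lambda^2\chi\delta^2 .
$$

Iterating proves (6).

For the last assertion, let $N$ be the least even integer that is at least $\max\{350,\sqrt{2C_0\chi}\}\,\Lambda$. Then $N\le CBm^2\sqrt\chi$, so $N\le\delta2^{m/2}$ for some $m=O(\log(2B\chi/\delta))$. ∎

### A.3 Proof of Proposition 1

We use Girsanov's theorem in the following form. Consider two SDEs with the same starting law, noise $\sqrt{2\epsilon}\,dW$, and drifts differing by $\Delta$. Under the first, the log-likelihood ratio of their path laws is

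$$
Z=(2\epsilon)^{-1/2}\int\Delta\cdot dW+(4\epsilon)^{-1}\int|\Delta|^2\,dt,
$$

with $W$ a Brownian motion. Their KL divergence is $(4\epsilon)^{-1}\mathbb E\int|\Delta|^2\,dt$.

(a) The first claim follows from $s_+\le e^{as}/a$. For the second, compare the exact reverse SDE for $\pi$ with a learned one. By the Itô isometry, $\hat v\mapsto Z$ is continuous from $\|\cdot\|_\pi$ into $L^1$. Its image is compact, hence uniformly integrable. Data processing gives $\mathsf T_B(\pi\|\rho)\le\mathbb E(Z-B)_+$, which tends to $0$ uniformly as $B\to\infty$.

(b) For $u,u'\in\mathcal U$, the function $u^2-u'^2$ is bounded by $R^2$ and has variance at most $4R^2\|u-u'\|^2$. Apply Bernstein's inequality and a union bound over pairs. With probability $1-\alpha$, every such empirical mean is within $\frac14\|u-u'\|^2+\zeta$ of its expectation, where $\zeta=CR^2\log(|\mathcal U|/\alpha)/n_{\rm obs}$. This event does not involve $q$.

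By (4), $\|u-u'\|^2\le2\mathcal E_q(u)+2\mathcal E_q(u')$. So the empirical minimizer $u$ satisfies $\mathcal E_q(u)-\mathcal E_q(u')\le\frac12\big(\mathcal E_q(u)+\mathcal E_q(u')\big)+\zeta$ for every $u'$. Rearranging gives the claim.

(c) For a probability measure $p$, the exact sampler of this interpolant is Föllmer's process [19], with drift $v_p$. Its path law is the mixture, over $x\sim p$, of Brownian bridges between $0$ and $x$. Let $q=q_n/|q_n|$. The bridges do not depend on $p$, so

$$
\mathrm{KL}(p\|q)=\|v_p-v_q\|_p^2/(4\epsilon').
$$

Girsanov's theorem, data processing and the triangle inequality then give

$$
\mathrm{KL}\big(p\,\|\,\hat q_n/|q_n|\big)^{1/2}\le\frac{\|v_p-\hat v\|_p}{2\sqrt{\epsilon'}}\le\mathrm{KL}(p\|q)^{1/2}+\frac{\|v_q-\hat v\|_p}{2\sqrt{\epsilon'}} .
$$

Taking $p=q$ gives the Hellinger bound in (A2). Taking $p=\pi_A\le\pi/\pi(A)$ gives the other bound.

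(d) If $\epsilon>0$, then $H^2(\bar\rho,\hat\Phi_\#\bar\mu)\le\|v-\hat v\|_{\bar\rho}^2/(4\epsilon)$ by Girsanov's theorem, and applying $\mathcal K$ gives (A3). If $\hat v=v$, the left side of (A3) vanishes.

In the remaining case, start the exact flow $X$ and the learned flow $\hat X$ at the same $y\sim\bar\mu$. Grönwall's lemma gives $\mathbb E|X_0-\hat X_0|^2\le e^{2c}\|v-\hat v\|^2_{\bar\rho}$. By convexity,

$$
\mathrm{KL}(\bar\mu\|\mathcal K\hat\Phi_\#\bar\mu)\le\frac{\mathbb E|G(X_0)-G(\hat X_0)|^2}{2\sigma^2}\le\delta^2 .\qquad∎
$$

### A.4 Proof of Proposition 4

(a) For the prior $\mathcal N(a,\sigma^2)$, the reverse drift is $(x-a)/(\sigma^2+t)$. Add a deterministic error $h(t)$, and let $\vartheta(t)=\sigma^2/(\sigma^2+t)$. Then $\vartheta(1)=\int_0^1\vartheta^2\,dt=1/\chi$. Solving the linear SDE gives

$$
X_0-a=\frac{X_1-a}\chi-\int_0^1\vartheta h\,dt-\int_0^1\vartheta\,dW^B .
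$$

With $X_1\sim\mathcal N(0,1+\sigma^2)$, the output is Gaussian with variance $\sigma^2$. Choose $h=-\delta\sqrt\chi\,\vartheta$, which has norm $\delta$ under every prior. The means then obey

$$
a_{k+1}=(1-1/\chi)\,a_k+\delta/\sqrt\chi ,
$$

so $a_k\to\delta\sqrt\chi$. Both claims follow from $\mathrm{KL}(\pi\|\pi^{(k)})=(\chi-1)a_k^2/2$.

(b) If two laws in $\mathcal S$ have means differing by $h$, their KL divergence lies in $[h^2/2,\,4h^2/3]$. The lower bound is Pinsker's inequality, and the upper bound comes from the chi-square divergence. The channel multiplies means by $\sigma$, so $\frac38\sigma^{-2}\le\chi\le\frac83\sigma^{-2}$.

Let $\pi_\pm$ have means $\pm\delta/(2M\sigma)$. For either prior, $\mu(y)\ge\frac14$ and $|2\mu(y)-1|=\delta/(2M)$. Answer each query $q$ with $u(y)=2\mathcal Kq(y)$. There is no overflow, and

$$
\mathcal E_q(u)=\sum_y\frac{\mathcal Kq(y)^2\,(2\mu(y)-1)^2}{\mu(y)}\le\delta^2 .
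$$

The estimator therefore returns the same law for both priors. Its mean is at distance at least $\delta/(2M\sigma)$ from that of one of them. By Pinsker's inequality, its KL error is then at least $\delta^2/(8M^2\sigma^2)\ge\chi\delta^2/(24M^2)$.

(c) For laws with no atom at $0$, $\mathrm{KL}(\mathcal K\pi\|\mathcal K\rho)=\mathrm{KL}(\pi\|\rho)/\chi$. For all laws, convexity gives $H^2(\mathcal K\pi,\mathcal K\rho)\le H^2(\pi,\rho)/\chi$. An exact step uses a kernel that sends $\mathcal K\pi^{(k)}$ to $\pi^{(k)}$ and $\mu$ to $\pi^{(k+1)}$. Hence

$$
H(\pi^{(k+1)},\pi^{(k)})\le H(\mu,\mathcal K\pi^{(k)})\le\chi^{-1/2}H(\pi,\pi^{(k)}),
$$

and the triangle inequality completes the proof. ∎
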